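# Justice Pursuit with Noise Dictionaries that Satisfy Only the Null Space Property

Claude

*Autonomous unpublished manuscript*

***Abstract*—Justice Pursuit (JP) recovers a $K$-sparse signal of length $N$ from $M$ measurements whose noise is $\kappa$-sparse in an orthonormal basis. We ask what JP really needs from the noise model. It is necessary that the $M\times L$ noise dictionary satisfy the null space property, so that the noise could be decoded if no signal were present. We show that this property also suffices, for Gaussian measurements with a covariance matched to the dictionary, once $M\gtrsim(K\log(eN/K)+\kappa)\log(eL/M)$. The noise sparsity is preserved exactly if the null space constant is below $1/4$, and up to a constant factor for any fixed constant below $1/2$. The two logarithms really do multiply: for a wide range of $L$ and $\kappa$, we construct dictionaries for which no Gaussian covariance does better when $N\ge M^2$. Exchanging signal and noise shows that, under the analogous conditions, any sensing matrix with the null space property can be re-encoded to correct errors without adding a measurement.**

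## I. Introduction

Compressive measurements of a sparse signal $x\in\mathbb R^N$ are often contaminated by noise that is large but structured. Laska, Davenport, and Baraniuk [1] modeled such measurements as

$$y=\Phi x+\Omega e, \tag{1}$$

where $\Phi$ is $M\times N$, $\Omega$ is $M\times L$, $x$ is $K$-sparse, and $e$ is $\kappa$-sparse. They studied the *Justice Pursuit* (JP) program

$$(\widehat x,\widehat e)=\arg\min\ \|x'\|_1+\|e'\|_1\quad\text{s.t.}\quad \Phi x'+\Omega e'=y, \tag{2}$$

which also appears in [2]. For Gaussian $\Phi$ and any fixed $\Omega$ with orthonormal columns, they proved that $[\Phi\ \Omega]$ has the restricted isometry property (RIP) with high probability when $M\gtrsim(K+\kappa)\log((N+L)/(K+\kappa))$. JP is then exact.

The designer chooses $\Phi$, but the environment dictates $\Omega$. A system can have more fault patterns than measurements, and these need not be close to orthogonal. Setting $x=0$ shows the least that must be assumed: $\ell_1$-minimization has to recover $e$ from $\Omega e$. This is the *null space property* (NSP). It is conceivable that decoding the noise already uses up all $M$ measurements. Our question is whether that can happen. *If the noise can be decoded on its own, is there always room left for a signal, and how much?*

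We find that an NSP with a fixed constant $\rho<1/2$ leaves room of order $M/\log(eL/M)$. With constants depending on $\rho$, our results are:

1) *Sufficiency.* If $\Omega$ has rank $M$ and satisfies the NSP of order $\kappa$ with $\rho<1/4$, then JP succeeds with a suitably shaped Gaussian $\Phi$ whenever
$$M\ge C\left(K\log\frac{eN}{K}+\kappa\right)\log\frac{eL}{M}. \tag{3}$$
For $1/4\le\rho<1/2$, the same holds if the order of the NSP is a large enough constant multiple of $\kappa$.

2) *Necessity.* For large $M$, $C\kappa^2M\le L\le\exp(M^{1/3})$, and $\kappa\log^2L\le M$, there is such an $\Omega$ for which every $\Phi$ needs $M\gtrsim K\log(L/M)$. If $N\ge M^2$, i.i.d. Gaussian columns of any covariance need $M\gtrsim K\log(eN/K)\log(L/M)$.

3) *Hidden democracy.* Let $\Phi$ be any matrix of rank $M$ with the NSP of order $K\le cM/t$ and constant $\rho<1/4$, where $t=\log(eN/M)$. After an invertible recombination of its rows, JP corrects $\lfloor cM/(t\log 2t)\rfloor$ arbitrary errors. In the worst case this is optimal up to the factor $\log 2t$.

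Random matrices are known to be *democratic*, meaning that they survive the loss of any small set of measurements [3]. The third result says that this robustness can be obtained from the NSP alone.

Section II collects definitions and tools. Section III proves the recovery guarantees, Section IV proves the lower bounds, and Section V lists what remains open.

## II. Background

Let $\|v\|_{(k)}$ be the sum of the $k$ largest magnitudes in $v$. A matrix satisfies $\mathrm{NSP}(k,\rho)$ if $\|v\|_{(k)}\le\rho\|v\|_1$ on its kernel. Basis Pursuit (BP) recovers all $k$-sparse vectors if and only if this holds for some $\rho<1/2$ [4, Ch. 4].

We call $[\Phi\ \Omega]$ *$(K,\kappa,\rho')$-just* if

$$\|h\|_{(K)}+\|v\|_{(\kappa)}\le\rho'(\|h\|_1+\|v\|_1)\quad\text{whenever }\Phi h+\Omega v=0. \tag{4}$$

If $\rho'<1/2$, the standard argument [4], [5] shows that JP recovers every $K$-sparse $x$ and $\kappa$-sparse $e$ exactly. For general $(x,e)$, its $\ell_1$ error is at most $2/(1-2\rho')$ times the $\ell_1$ distance to the nearest such pair.

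We assume that $\Omega$ has rank $M$. Otherwise one can append columns that complete its range, which does not affect the NSP. Define the norm

$$\|w\|_\Omega=\min\{\|v\|_1:\Omega v=w\}.$$

We call $\Omega$ *normalized* if $\|w\|_2\le\|w\|_\Omega\le\sqrt M\|w\|_2$ for all $w$. Unit-norm tight frames are normalized. For every $\Omega$ of rank $M$, John's theorem [6] supplies an invertible $T$ such that $T\Omega$ is normalized.

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^M$, and

$$\ell=\mathbb E\|g\|_\Omega,\qquad D=\ell^2/M .$$

If $P$ is the symmetric convex hull of $L\ge M$ points of the Euclidean unit ball $B_2$, then $(\operatorname{vol}P/\operatorname{vol}B_2)^{1/M}\le C\sqrt{\log(eL/M)/M}$ [7]. When these points are the columns of $\Omega$, the volume ratio is the spherical average of $\|\cdot\|_\Omega^{-M}$. Jensen's inequality therefore gives, for normalized $\Omega$,

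$$D\ge cM/\log(eL/M). \tag{5}$$

We use three facts about Gaussian measure.

- *Concentration* [4], [6]. If $F$ is $a$-Lipschitz, then $\mathbb E e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2a^2/2}$. Hence $\operatorname{Var}F\le a^2$, and conditioning on an event of probability $p$ raises the mean of $F$ by at most $a\sqrt{2\log(1/p)}$.
- *Transport* [8]. A law with relative entropy $H$ with respect to Gaussian measure can be coupled to that measure with mean squared distance at most $2H$.
- *Hypercontractivity* [9]. If $g',g''$ are $\theta$-correlated standard Gaussian vectors, then $\|\mathbb E[\chi(g')\mid g'']\|_{L^2}\le\|\chi\|_{L^{1+\theta^2}}$.

Constants $c,C>0$ may depend on $\rho$ and may change from line to line. Sparsity levels are positive integers, with $K\le N$ and $\kappa\le L$.

## III. Exact recovery under the null space property

We seek a $\Phi$ satisfying (4) under a hypothesis that involves only $\ker\Omega$.

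For orthonormal $\Omega$, Li [10] improved the bound of [1] to allow a constant fraction of corruptions, and Karmalkar and Price [11] found the fraction tolerated by $\ell_1$ regression. Studer et al. [12] treat redundant $\Omega$ under coherence assumptions. The theories in [13], [14] cover general convex penalties in terms of the sizes of descent cones. For redundant dictionaries, the bounds on those sizes in [15] involve local condition numbers or angles.

The closest work that we know is that of Casazza, Chen, and Lynch [16]. They show that a random projection preserves the NSP of a dictionary with unit-norm columns if it has on the order of $\eta^{-2}\kappa\log(L/\kappa)$ rows. Here $\eta$ is a lower bound for $\|\Omega v\|_2$ over unit vectors that violate the NSP inequality. The kernel does not control $\eta$, so this count can exceed $M$. One also cannot reduce to the RIP, since some kernels with the NSP belong to no RIP matrix [17].

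Fix $0\le\rho<1/2$ and choose parameters as follows.

- If $\rho<1/4$, let $\delta=(1/2-2\rho)/20$, $\gamma=2\rho$, and $r=1$.
- If $\rho\ge1/4$, let $\delta=(1/2-\rho)/20$, $\gamma=\rho+\delta$, and $r=\lceil10/\delta^2\rceil$.

In both cases $\rho':=\gamma+13\delta<1/2$. Suppose that $\Omega$ satisfies $\mathrm{NSP}(r\kappa,\rho)$. The function

$$f(w)=\sup\{\|v\|_{(\kappa)}-\gamma\|v\|_1:\ \Omega v=w\}$$

measures how well $w$ can pose as sparse noise. It is even and positively homogeneous, and $f(0)=0$. Adding a minimal representation of $w'-w$ to $v$ gives

$$|f(w)-f(w')|\le\tfrac32\|w-w'\|_\Omega. \tag{6}$$

Applying the NSP to $v$ minus a minimal representation of $\Omega v$ gives, for all $v$,

$$\|v\|_{(r\kappa)}\le\rho\|v\|_1+\tfrac32\|\Omega v\|_\Omega. \tag{7}$$

The main step is to show that $f(g)$ is much smaller than $\|g\|_\Omega$. A union bound over noise supports would cost an extra factor $\log(eL/\kappa)$. Our first lemma helps avoid it. In any dictionary, a Gaussian vector has an approximate representation that is both nearly $\ell_1$-minimal and spread out. The smoothing step is related to Chatterjee's derivation of multiple valleys from chaos [18].

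**Lemma 1.** *Let $\Omega$ have rank $M$, and let $k>0$ and $\theta\in(0,1)$. There are functions $\bar u,\Delta$ of $g$ such that $\theta g=\Omega\bar u+\Delta$ almost surely and*

$$\mathbb E\|\bar u\|_1\le\ell,\qquad \mathbb E\|\bar u\|_2\le\frac{2\ell}{\sqrt k},\qquad \mathbb E\|\Delta\|_2^2\le\frac{6k}{1-\theta}.$$

*Proof:* Let $u$ be the $\ell_1$-minimal representation of $g$ of least Euclidean norm. It is an odd function of $g$. Put $\tau=\ell/k$ and round toward zero to write $u_j=\tau n_j+\xi_j$, with $n_j\in\mathbb Z$ and $|\xi_j|\le\min(\tau,|u_j|)$. For integers $a\neq0$ let $p_{ja}=\mathbb P(n_j=a)$. Then

$$\sum_{j,a}|a|\,p_{ja}\le k,\qquad \mathbb E\|\xi\|_2^2\le\ell^2/k. \tag{8}$$

Let $b=(1-\theta)/2$. Call $(j,a)$ *common* if $p_{ja}\ge2^{-|a|/b}$, and *rare* otherwise. Set $V_j=n_j$ if $(j,n_j)$ is common, and $V_j=0$ otherwise. By symmetry $\mathbb EV=0$. Subadditivity of entropy and the inequality $-(1-p)\log(1-p)\le p$ give

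$$H(V)\le\sum_{\text{common}}p_{ja}\left(1+\log\frac1{p_{ja}}\right)\le k\left(1+\frac{\log2}{b}\right)\le\frac{3k}{1-\theta}.$$

Apply the transport inequality to the law of $g$ given each value of $V$. This yields a standard Gaussian $g'$, independent of $V$, with $\mathbb E\|g-g'\|_2^2\le2H(V)$.

Let $g''=\theta g'+\sqrt{1-\theta^2}\,\zeta$, where $\zeta$ is a fresh standard Gaussian. Take conditional expectations given $g''$ in the identity

$$g'=\Omega(u-\tau V)+\tau\Omega V+(g'-g).$$

The middle term vanishes because $V$ is centered and independent of $g''$. Thus $\theta g''=\Omega\bar u+\Delta$, where

$$\bar u=\mathbb E[u-\tau V\mid g''],\qquad\Delta=\mathbb E[g'-g\mid g''].$$

Since $|u_j-\tau V_j|\le|u_j|$, the first and third bounds follow from Jensen's inequality.

For the second bound, note that

$$u_j-\tau V_j=\xi_j+\tau\sum_{a:\,(j,a)\text{ rare}}a\,\mathbf 1\{n_j=a\}.$$

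The function $\mathbb P(n_j=a\mid g')$ takes values in $[0,1]$ and has mean $p_{ja}$. Since $1/(1+\theta^2)\ge1/2+b$, hypercontractivity shows that for rare $(j,a)$,

$$\|\mathbb P(n_j=a\mid g'')\|_{L^2}\le p_{ja}^{1/2+b}\le2^{-|a|}p_{ja}^{1/2}.$$

As $\sum_{a\ne0}|a|4^{-|a|}<1$, Cauchy–Schwarz bounds the $L^2$ norm of the rare part of $\bar u_j$ by $\tau(\sum_a|a|p_{ja})^{1/2}$. By (8), the rare part and the $\xi$ part each contribute at most $\ell/\sqrt k$ to $(\mathbb E\|\bar u\|_2^2)^{1/2}$. Finally, rename $g''$ as $g$. ∎

**Lemma 2.** *Let $\Omega$ be normalized and satisfy $\mathrm{NSP}(r\kappa,\rho)$. If $D\ge C\kappa$, then $\mathbb Ef(g)\le2\delta\ell$.*

*Proof:* Suppose first that $\rho<1/4$. If $\Omega v=\Omega u$, then

$$\|v\|_{(\kappa)}\le\|u\|_{(\kappa)}+\rho(\|u\|_1+\|v\|_1),\qquad \|v\|_1\ge\|\Omega u\|_\Omega .$$

Hence $f(\Omega u)\le\sqrt\kappa\|u\|_2+\rho(\|u\|_1-\|\Omega u\|_\Omega)$. Apply this to $\bar u$ from Lemma 1, with $\theta=1-\delta$ and $k=64\kappa/\delta^2$. By (6),

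$$\theta f(g)\le\sqrt\kappa\|\bar u\|_2+\rho(\|\bar u\|_1-\theta\|g\|_\Omega)+2\sqrt M\|\Delta\|_2 .$$

The three terms have expectations at most $\delta\ell/4$, $\delta\ell/4$, and $2\sqrt{6Mk/\delta}$. The last is at most $\delta\ell/2$ when $D\ge C\kappa$. Since $\theta\ge1/2$, this case is proved.

Now let $\rho\ge1/4$. It suffices to show that $\mathcal E=\{f(g)>\delta\ell\}$ has probability below $1/2$. Indeed, the mean and median of $f(g)$ differ by at most $\frac32\sqrt M\le\delta\ell$.

Suppose instead that $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$, choose measurably a vector $v$ and a $\kappa$-sparse $\sigma\in\{0,\pm1\}^L$ with

$$\Omega v=g,\qquad\langle\sigma,v\rangle>\gamma\|v\|_1+\delta\ell.$$

By (7), $\delta\|v\|_1\le\frac32\|g\|_\Omega$, so $v$ is integrable.

We extract a common core from the patterns $\sigma$, as in proofs of the sunflower lemma [19]. Let $p=\delta/(4r)$. For a sign pattern $\sigma^0$, let $\mathcal E(\sigma^0)$ be the part of $\mathcal E$ on which $\sigma=\sigma^0$ on $\operatorname{supp}\sigma^0$. Choose $\sigma^0$ to maximize $p^{-\|\sigma^0\|_0}\mathbb P(\mathcal E(\sigma^0))$. Comparison with the empty pattern gives $\mathbb P(\mathcal E(\sigma^0))\ge p^\kappa/2$. Comparison with one-coordinate extensions gives

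$$\mathbb P(\sigma_j\ne0\mid\mathcal E(\sigma^0))\le2p\quad\text{for }j\notin\operatorname{supp}\sigma^0.$$

Draw $r$ independent copies $(g_i,v_i,\sigma_i)$ from this conditional law. Let $\bar\sigma_j$ be the first nonzero value among $\sigma_{1j},\dots,\sigma_{rj}$, or zero if there is none. Then $\bar\sigma$ is $r\kappa$-sparse.

We can have $\bar\sigma_j\ne\sigma_{ij}$ only if $j$ lies outside the core and in the support of another copy. That event is independent of $v_i$ and has probability at most $2rp$. Therefore

$$\mathbb E\langle\bar\sigma,v_i\rangle\ge\mathbb E\langle\sigma_i,v_i\rangle-4rp\,\mathbb E\|v_i\|_1\ge\rho\,\mathbb E\|v_i\|_1+\delta\ell.$$

Sum over $i$, apply (7) to $\sum v_i$, and use concentration:

$$r\delta\ell\le\tfrac32\,\mathbb E\Big\|\sum_i g_i\Big\|_\Omega\le\tfrac32\sqrt r\left(\ell+\sqrt{2Mr\log(2p^{-\kappa})}\right)\le3\sqrt r\,\ell .$$

The last step uses $D\ge C\kappa$. This contradicts $r\ge10/\delta^2$. ∎

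We now pass from one vector to all sparse vectors, by the net argument of Milman's proof of Dvoretzky's theorem [6].

**Theorem 1.** *Let $0\le\rho<1/2$, and let $r$ and $\rho'<1/2$ be as above, so that $r=1$ if $\rho<1/4$. There are $C,c_0,c_1>0$, depending only on $\rho$, with the following property. Let $\Omega$ be a normalized $M\times L$ matrix satisfying $\mathrm{NSP}(r\kappa,\rho)$. Let $\Phi$ have i.i.d. $\mathcal N(0,\alpha^2)$ entries, where $\alpha^2=c_0/(M\log(eN/K))$. If (3) holds, then $[\Phi\ \Omega]$ is $(K,\kappa,\rho')$-just with probability at least $1-4e^{-c_1M/\log(eL/M)}$.*

*If instead $T\Omega$ is normalized, the same conclusion holds for $[T^{-1}\Phi\ \ \Omega]$.*

*Proof:* Write $\Phi=\alpha G$. Let $s\le N$ be the largest integer with $s\log(eN/s)\le c_2D$, where $c_2$ is a small constant. By (3) and (5), $s\ge K$ and Lemma 2 applies.

For a fixed unit vector $h$, concentration gives

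$$\big|\|Gh\|_\Omega-\ell\big|\le\delta\ell,\qquad f(Gh)\le3\delta\ell, \tag{9}$$

except with probability $4e^{-c\delta^2D}$. Take a $(\delta/3)$-net of the unit sphere of each $s$-dimensional coordinate subspace, using at most $(9eN/(\delta s))^s$ points in all. If $c_2$ is small, (9) holds at all these points with the stated probability. Approximating by net points and using (6), we obtain for every $s$-sparse $h$

$$\tfrac12\ell\|h\|_2\le\|Gh\|_\Omega\le2\ell\|h\|_2,\qquad f(Gh)\le4\delta\ell\|h\|_2. \tag{10}$$

Set $c_0=\delta^2c_2/2$. For large $C$, (3) and (5) imply $\sqrt K\le\delta\alpha\ell$. If $s<N$, maximality of $s$ gives $2s\log(eN/K)\ge c_2D$, that is, $\alpha\ell\le\delta\sqrt s$.

Suppose that $\Phi h+\Omega v=0$ and $\|h\|_1+\|v\|_1=1$. Split $h$ into blocks $h_0,h_1,\dots$ of $s$ entries in decreasing order of magnitude. Then $\sum_{i\ge1}\|h_i\|_2\le1/\sqrt s$, and this sum is empty if $s=N$. Hence (10) gives $\|\Phi(h-h_0)\|_\Omega\le2\delta\|h\|_1$, and

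$$\tfrac12\alpha\ell\|h_0\|_2\le\|\Phi h_0\|_\Omega\le\|v\|_1+2\delta\|h\|_1\le1.$$

It follows that $\|h\|_{(K)}\le\sqrt K\|h_0\|_2\le2\delta$. Moreover,

$$\|v\|_{(\kappa)}\le\gamma\|v\|_1+f(\Phi h)\le\gamma+4\delta\alpha\ell\|h_0\|_2+3\delta\le\gamma+11\delta.$$

Adding the two bounds proves (4). The last assertion holds because left multiplication by $T$ preserves the kernel. ∎

For an orthonormal basis we may take $\rho=0$ and $L=M$. Then (3) becomes $M\gtrsim K\log(eN/K)+\kappa$, the rate of [10].

Since (2) is symmetric in $x$ and $e$, the theorem can also be read with the arbitrary matrix acting on the signal.

**Corollary 1.** *Let $\rho,r,\rho'$ be as in Theorem 1. Let $\Phi$ be any $M\times N$ matrix of rank $M$ satisfying $\mathrm{NSP}(rK,\rho)$, and let $T\Phi$ be normalized. Let $U$ be a uniformly random orthogonal matrix. Suppose that*

$$M\ge C\left(K+\kappa\log\frac{eL}{\kappa}\right)\log\frac{eN}{M}.$$

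*Then there is a scalar $\lambda\asymp\sqrt{\log(eL/\kappa)}$ such that, for each $M\times L$ matrix $\Omega$ with orthonormal columns, $[\lambda UT\Phi\ \ \Omega]$ is $(K,\kappa,\rho')$-just with probability at least $1-4e^{-cM/\log(eN/M)}$.*

*Proof:* Put $G=(\mathbb E\|g\|_2)U^T\Omega$. For a unit vector $h$, the vector $Gh$ is uniform on the sphere of radius $\mathbb E\|g\|_2\le\sqrt M$. Positively homogeneous functions have the same mean at $Gh$ as at $g$. Concentration on the sphere [6] therefore gives (9), with $T\Phi$ as the dictionary.

The distribution of $G$ entered the proof of Theorem 1 only through (9). Exchanging $(N,K)$ with $(L,\kappa)$, we conclude that $[T\Phi\ \ \alpha G]$ is just. This matrix has the same kernel as $[\lambda UT\Phi\ \ \Omega]$ for $\lambda=1/(\alpha\mathbb E\|g\|_2)$. ∎

Taking $\Omega=I$ gives the error count stated in Section I. It also gives democracy. If $h$ is annihilated by all but $\kappa$ rows of $\Phi'=\lambda UT\Phi$, then (4) with $v=-\Phi'h$ yields $\|h\|_{(K)}\le\rho'\|h\|_1$. So BP still succeeds after any $\kappa$ measurements are lost.

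## IV. Necessity of the product of logarithms

When $\Omega$ has the RIP, the argument of [1] makes the costs of signal and noise add. One might therefore suspect that the product in (3) is an artifact of the proof. We now show that it is not.

Our dictionary has a few short atoms and many long ones. The long atoms are chosen to restrict the dual certificates of the short atoms, so that any family of certificates must span nearly all directions.

The first lemma supplies the long atoms. For $W=\mathbb R^n$ it follows, up to constants, from [20]. We use half-space depth as in [21], and we change one factor at a time as in Šidák's inequality [22].

**Lemma 3.** *Let $W\subset\mathbb R^n$ be a subspace of dimension $m$, and let $\eta\ge1$. There are at most $Cme^{9\eta^2}$ points in $W\cap[-\pi/2,\pi/2]^n$ whose convex hull contains every $w\in W$ with $\|w\|_\infty\le1/2$ and $\|w\|_2\le\eta$.*

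*Proof:* For $|a|\le1/2$, let

$$\psi_a(s)=\cos(s+a)\cos(s-a)=\cos^2s-\sin^2a\quad\text{for }|s|\le\pi/2-|a|,$$

and let $\psi_a=0$ elsewhere. This function is even and log-concave, and $\psi_a(s)^2=\psi_0(s+a)\psi_0(s-a)$. For $w$ as in the statement, put $I(w)=\int_W\prod_j\psi_{w_j}(y_j)\,dy$.

We claim that $I(w)\ge e^{-4\eta^2}I(0)$. Replace the factors $\psi_0$ by $\psi_{w_j}$ one at a time, skipping those with $w_j=0$. By Prékopa's theorem [6], the integral of the other factors over $W\cap\{y_j=s\}$ is log-concave in $s$. It is also even, and hence nonincreasing in $|s|$. The ratio $\psi_{w_j}/\psi_0$ is nonincreasing in $|s|$ as well. Chebyshev's association inequality, under the density proportional to $\psi_0$, shows that the replacement multiplies the integral by at least

$$\frac{\int\psi_{w_j}}{\int\psi_0}\ge1-2w_j^2\ge e^{-4w_j^2}.$$

This proves the claim.

Let $\mu(y)=\prod_j\psi_0(y_j)/I(0)$, a probability density on $W$. The function $\sqrt{\mu(y+w)\mu(y-w)}$ is even in $y$ and has integral $I(w)/I(0)$. For every $z$, Cauchy–Schwarz gives

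$$\tfrac12e^{-4\eta^2}\le\int_{\langle z,y\rangle\ge0}\sqrt{\mu(y+w)\mu(y-w)}\,dy\le\Big(\int_{\langle z,y\rangle\ge\langle z,w\rangle}\mu(y)\,dy\Big)^{1/2}.$$

Thus every closed half-space containing $w$ has mass at least $\varepsilon=e^{-8\eta^2}/4$.

Half-spaces in $W$ have VC dimension $m+1$. By the $\varepsilon$-net theorem [23], some set of $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ points in the support of $\mu$ meets every half-space of mass at least $\varepsilon$. No $w$ as in the statement can be separated from this set. ∎

The second lemma supplies the short atoms. Its counting argument is in the spirit of Gluskin [24]. We write $B_1,B_2$ for the unit balls of $\ell_1^n,\ell_2^n$.

**Lemma 4.** *Let $\Lambda\ge1$ be an integer and $n=64\Lambda^2m$. Suppose that $m,R\ge C_\Lambda$ and $C_\Lambda R^4\log m\le m$, where $C_\Lambda$ is sufficiently large. Put $d=\lceil(320\Lambda)^2n/R^2\rceil$. There is an $n\times m$ matrix $A$ of rank $m$, with rows $a_j$, such that:*

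*(i) $\|A\|\le10\Lambda$, and all entries of $AA^T-I$ have magnitude at most $1/(4\Lambda)$;*

*(ii) if $z_1,\dots,z_n\in A^T(\Lambda B_1+R^{-1}B_2)$ and $\langle z_j,a_j\rangle=1$ for all $j$, then*
$$\sum_j\langle z_j,w\rangle^2\ge\|w\|_2^2/256$$
*for all $w$ in some subspace $F\subset\mathbb R^m$ of codimension less than $d$.*

*Proof:* Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. Standard Gaussian bounds give (i) with probability tending to one. Our assumptions ensure that $d\le m$.

Let $\nu=\lceil\Lambda R^2\rceil$. Consider the $n\times n$ matrices $Y$ with entries in $\nu^{-1}\mathbb Z$, rows of $\ell_1$ norm at most $\Lambda$, and diagonal entries at least $1/2$. There are at most $(2n+1)^{\Lambda\nu n}$ of them.

The singular values of such a $Y$ have sum at least $\operatorname{tr}Y\ge n/2$ and sum of squares at most $n\Lambda^2$. By Cauchy–Schwarz, at least $n/(16\Lambda^2)=4m$ of them are at least $1/4$. Project $A$ onto $4m$ corresponding right singular vectors to obtain a $4m\times m$ matrix $A'$ with i.i.d. $\mathcal N(0,1/m)$ entries. For every $m\times d$ matrix $Q$ with orthonormal columns, $\|YAQ\|_F\ge\frac14\|A'Q\|_F$.

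The function $\min_Q\|A'Q\|_F$ is 1-Lipschitz in $A'$. By Gordon's bound, its mean is at least

$$\sqrt d\,\mathbb E\sigma_{\min}(A')\ge\sqrt d\,(\sqrt{4m}-\sqrt m)/\sqrt m=\sqrt d.$$

It is therefore at least $\sqrt d/2$, except with probability $e^{-md/8}$. Since $C_\Lambda R^4\log m\le m$, a union bound lets us fix an $A$ satisfying (i) and

$$\|YAQ\|_F\ge\sqrt d/8\quad\text{for all such }Y,Q. \tag{11}$$

Given the $z_j$, write $z_j=A^T(u_j+\xi_j)$ with $u_j\in\Lambda B_1$ and $\xi_j\in R^{-1}B_2$. Round $u_j$ toward zero onto $\nu^{-1}\mathbb Z^n$. The rounding error has Euclidean norm at most $\sqrt{\Lambda/\nu}\le1/R$, and absorbing it into $\xi_j$ gives $\|\xi_j\|_2\le2/R$. By (i),

$$1=\langle z_j,a_j\rangle\le u_{jj}+1/4+200\Lambda^2/R,$$

so $u_{jj}\ge1/2$. Hence (11) applies to the matrix with rows $u_j$. If $Z$ has rows $z_j$, then for every $Q$,

$$\|ZQ\|_F\ge\sqrt d/8-20\Lambda\sqrt n/R\ge\sqrt d/16.$$

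Thus $Z^TZ$ has fewer than $d$ eigenvalues below $1/256$. ∎

The lower bound applies even if only the signal is wanted. Call $\Phi$ *successful* if, for all $K$-sparse $x$ and $\kappa$-sparse $e$, some minimizer of (2) has $\widehat x=x$.

**Theorem 2.** *For each $0<\rho<1/2$ there is a constant $C$ with the following property. Suppose that*

$$M\ge C,\qquad C\kappa^2M\le L\le\exp(M^{1/3}),\qquad\kappa\log^2L\le M.$$

*Then some matrix $\Omega$ with $M$ rows, rank $M$, and at most $L$ columns satisfies $\mathrm{NSP}(\kappa,\rho)$ and the following, for all $K\le N$.*

*(a) If any $M\times N$ matrix $\Phi$ is successful, then $K\log(L/M)\le CM$.*

*(b) Let $N\ge2M$, and let the columns of $\Phi$ be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is arbitrary and may depend on $\Omega$. If $\Phi$ is successful with probability at least $1/2$, then*
$$K\log(eN/M)\log(L/M)\le CM.$$

*Proof:* Put $t=\log(L/M)$, $\Lambda=\lceil6/\rho\rceil$, and $R=\sqrt t/(3\Lambda)$. Choose an integer $q=O(\kappa\log L)$ such that $q$ rows suffice for $\mathrm{NSP}(\kappa,1/\Lambda)$ with $L$ columns [4, Ch. 9]. Let $m=M-q\ge M/2$. The hypotheses of Lemma 4 hold, and we take $A$ and $d$ from it. Note that $d+q\le CM/t$.

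*The dictionary.* Apply Lemma 3 to the range of $A$ with $\eta=\sqrt t/6$, and rescale by $2/\Lambda$. This gives at most $Cme^{t/4}$ vectors $b_i\in\mathbb R^m$ with $\|Ab_i\|_\infty\le\pi/\Lambda$. Their convex hull contains every $w$ with $\|Aw\|_\infty\le1/\Lambda$ and $\|Aw\|_2\le R$.

Let the columns of $\Omega_0$ consist of $\kappa$ copies of each $a_j$ and $\Lambda\kappa$ copies of each $b_i$. Since $\kappa\le e^{t/2}$ and $t$ is large, there are at most $C\kappa Me^{t/4}\le L-M$ columns. Let $\Pi$ average coefficients within each group of copies, and let $\Gamma$ have $q$ rows and satisfy $\mathrm{NSP}(\kappa,1/\Lambda)$. Define

$$\Omega=\begin{bmatrix}\Omega_0\\ \Gamma(I-\Pi)\end{bmatrix},$$

and append columns completing the range to $\mathbb R^M$. Kernel vectors vanish on the appended columns.

*The null space property.* Let $\Omega v=0$, and let $s$ be the vector of group sums of $v$. Pairing $\Omega_0v=0$ with $a_j$ shows that the sum over the copies of $a_j$ has magnitude at most $(\pi/\Lambda)\|s\|_1$. The other groups have size $\Lambda\kappa$. Hence

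$$\|\Pi v\|_{(\kappa)}\le\kappa\|\Pi v\|_\infty\le(\pi/\Lambda)\|v\|_1.$$

Also $(I-\Pi)v\in\ker\Gamma$, so $\|(I-\Pi)v\|_{(\kappa)}\le(2/\Lambda)\|v\|_1$. Together these give $\mathrm{NSP}(\kappa,\rho)$.

*Certificates.* Let $e^{(j)}$ equal $1/\kappa$ on the copies of $a_j$ and zero elsewhere. It is $\kappa$-sparse, and $\Omega e^{(j)}=(a_j,0)$. In the same way, each $(b_i,0)$ is an average of columns. Therefore

$$\|(w,0)\|_\Omega\le\max\{\Lambda\|Aw\|_\infty,\ \|Aw\|_2/R\}. \tag{12}$$

If $\Phi$ is successful, the NSP implies that every sparse pair $(x,e)$ is itself a minimizer of (2). Linear programming duality then provides a *certificate* $z\in\mathbb R^M$ with

$$\Phi^Tz\in\partial\|x\|_1,\qquad\Omega^Tz\in\partial\|e\|_1.$$

In particular $\langle z,\cdot\rangle\le\|\cdot\|_\Omega$. By (12) and Hahn–Banach, the first $m$ coordinates $z'$ of $z$ lie in $A^T(\Lambda B_1+R^{-1}B_2)$. When $e=e^{(j)}$, we also have $\langle z',a_j\rangle=1$. From now on, $x$ is the indicator of the first $K$ coordinates.

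*Part (a).* Let $z_j$ be the average of certificates for $(x,e^{(j)})$ and $(-x,e^{(j)})$. It is orthogonal to the first $K$ columns of $\Phi$. These columns are independent, since a certificate for any nonzero $h$ supported on them gives $\langle z,\Phi h\rangle=\|h\|_1>0$. By Lemma 4 applied to the $z_j'$, their span meets $F\times\{0\}$ only at zero. Hence $K\le d+q\le CM/t$.

*Part (b).* Write $\Phi=BG$, where $B=\Sigma^{1/2}$ and $G$ is standard Gaussian. For $N\ge2M$, the Gaussian quotient property [4, Ch. 11] states that, with probability at least $1-e^{-cM}$,

$$\|w\|_2\le\beta\|G^Tw\|_\infty\quad\text{for all }w,\qquad\beta=C/\sqrt{\log(eN/M)}.$$

Let $\mathcal E$ be the event that this holds and $\Phi$ is successful. Then $\mathbb P(\mathcal E)\ge1/4$, and on $\mathcal E$ every certificate satisfies $\|Bz\|_2\le\beta$.

Fix one outcome in $\mathcal E$ and certificates $z_j$ for $(0,e^{(j)})$ at that outcome. Let $F$ be the subspace given by Lemma 4, and put $H=\{w:Bw\in F\times\{0\}\}$. This is a deterministic subspace of codimension at most $d+q$. For $w\in H$, write $Bw=(B'w,0)$. Then

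$$\|B'w\|_2^2\le256\sum_j\langle Bz_j,w\rangle^2 .$$

Writing $g_H$ for the projection of a standard Gaussian onto $H$, we obtain $\mathbb E\|AB'g_H\|_2^2\le S$, where $S=Cm\beta^2$.

At most $d$ coordinates of $AB'g_H$ have variance above $S/d$. Let $H'\subset H$ be the subspace on which those coordinates vanish. Passing to $H'$ increases no variance, so (12) and $R^4\log m\le m$ give

$$\mathbb E\|Bg_{H'}\|_\Omega\le\Lambda\sqrt{2S\log(2n)/d}+\sqrt S/R\le C\beta\sqrt{M/t}.$$

Now let $G$ be random again and take $g=Gx/\sqrt K$. On $\mathcal E$, a certificate $z$ for $(x,0)$ satisfies

$$\sqrt K=\langle z,Bg\rangle\le\beta\|g-g_{H'}\|_2+\|Bg_{H'}\|_\Omega.$$

Since $H'$ has codimension at most $2d+q$, the right side has expectation at most $C\beta\sqrt{M/t}$. Markov's inequality and $\mathbb P(\mathcal E)\ge1/4$ give $K\le C\beta^2M/t$. ∎

The conclusions of Theorem 2 are unchanged when $\Omega$ is replaced by $T\Omega$, so the dictionary may be taken normalized. If $N\ge M^2$, then $\log(eN/K)\le2\log(eN/M)$. For $\rho<1/4$ and parameters in the range of Theorem 2, the two theorems therefore give the worst-case requirement for Gaussian columns:

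$$M\asymp K\log\frac{eN}{K}\,\log\frac LM .$$

We can also use the matrix of Theorem 2 as a sensing matrix $\Phi$, renaming $(L,\kappa)$ as $(N,K)$. For invertible $T$, the matrices $[T\Phi\ \ I]$ and $[\Phi\ \ T^{-1}]$ have the same kernel. By part (a), no recombination of the rows lets JP correct more than $CM/\log(N/M)$ errors. This is the optimality claim in the third result of Section I.

## V. Discussion

Exact recovery by JP does not depend on orthonormality, incoherence, or restricted isometry of the noise dictionary. Under (3), a null space property with a fixed margin is enough, provided that the measurements are matched to the dictionary. The price of this generality is a factor $\log(eL/M)$, and it cannot be removed.

Several questions remain. We do not know whether Theorem 1 holds with $r=1$ for $1/4\le\rho<1/2$, and its constants deteriorate as $\rho$ approaches $1/4$ from below or approaches $1/2$. For a non-Gaussian $\Phi$ tailored to $\Omega$, Theorem 2 forces the factor $\log(L/M)$ but not its product with $\log(eN/K)$. The same gap accounts for the iterated logarithm in our error count. Theorem 2 also leaves open the range $\kappa>M/\log^2L$. Finally, it concerns JP with the given atoms, and it would be interesting to know whether rescaling the atoms individually can always restore an additive measurement bound.
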